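\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{An Asymptotically Efficient Zeroth-Order Method for Decentralized\\ Stochastic Non-convex Optimization of Coercive \L{}ojasiewicz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ nodes seeks a stationary point of the average of its local costs on $\R^d$, using only values of smooth sample functions. Variance reduction is known to need $\mathcal{O}(dn^{-1}\epsilon^{-3})$ queries per node. We ask what is possible when the problem is fixed and $\epsilon\to0$. We give one method, with no tuning, that works for every coercive objective with the local \L{}ojasiewicz property, such as an analytic or semialgebraic one. With any fixed confidence it needs $\mathcal{O}(\epsilon^{-2})$ queries per node and $o(\epsilon^{-1})$ communication rounds, however degenerate the stationary points are. After $Q$ queries per node, its squared gradient norm is asymptotically at most $V/Q$ in truncated mean. Here $V=n^{-2}\sum_i\Phi(\Sigma_i)$, where $\Sigma_i$ is the covariance of the sample gradient of node $i$ at the limit point and $\Phi$ is explicit. The network, the dissimilarity of the nodes and the \L{}ojasiewicz exponent do not enter this formula. A lower bound for Gaussian noise shows that no zeroth-order algorithm, even a centralized one, can guarantee a smaller function of the covariances. The guarantees are asymptotic and are not uniform over problems.
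\end{abstract}

\section{Introduction}
Consider $n$ nodes that exchange messages along the edges of a connected graph in order to solve
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi}F_i(x;\xi).
\end{equation}
Node $i$ draws independent samples $\xi$ from its own distribution. A query returns one value $F_i(x;\xi)$, and a sample may be queried at several points. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

With gradients, recursive momentum \cite{storm} and gradient tracking \cite{next} together give $\mathcal{O}(n^{-1}\epsilon^{-3})$ samples per node \cite{xin}. With function values, Yi et al.\ \cite{yi} obtained $\mathcal{O}(dn^{-1}\epsilon^{-4})$ queries per node. The DZOVR method of Chen, Chen and Wei \cite{dzovr} lowers this to $\mathcal{O}(dn^{-1}\epsilon^{-3})$ under global bounds on the noise and on the dissimilarity of the $f_i$. Node-dependent noise levels are studied for gradient oracles in \cite{cwl}. Worst-case lower bounds appear in \cite{arjevani} for gradients and in \cite{xia} for function values.

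In a worst-case lower bound the function is chosen after $\epsilon$. The network independence and linear speedup of DZOVR, however, concern long runs on a given problem. This raises three questions. Is $\epsilon^{-3}$ the right order for a given problem? Is $d$ the true price of having no gradients? Does dissimilarity have to cost anything?

Faster rates are known under strong geometric conditions. The global Polyak--\L{}ojasiewicz (PL) inequality gives $\mathcal{O}(dn^{-1}\epsilon^{-2})$ queries per node \cite{yi,zhang}. For one node with gradients and a strongly convex objective, the best constant is attained by averaging \cite{polyak} and by variance reduction \cite{frostig,root}. Averaging also handles nondegenerate manifolds of minima \cite{dereich}. Under a local \L{}ojasiewicz inequality the iterates of stochastic gradient methods converge, but the established rates deteriorate with the exponent \cite{tadic,qiu}. Variance reduction improves the rate for the function gap when the inequality is global and its exponent is known \cite{fat}.

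We answer the three questions for coercive objectives under the local inequality alone. The limit point may be degenerate or non-isolated, and nothing about it is known in advance. To our knowledge, attaining the optimal constant in this generality is new even for one node with gradients.

\begin{table}[h]
\centering\small
\caption{Distributed zeroth-order methods. The first three rows come from finite-time bounds. The last is asymptotic and holds at fixed confidence, with $\bar V>0$ any upper bound on the function $V$ of \eqref{V} over the stationary points.}
\label{table}
\vspace{6pt}
\renewcommand\arraystretch{1.3}
\begin{tabular}{ccccc}
\hline
Method & Geometry & Dissimilarity bound & Queries per node & Rounds\\
\hline
\cite{yi} & general & needed & $\mathcal{O}(dn^{-1}\epsilon^{-4})$ & $\mathcal{O}(dn^{-1}\epsilon^{-4})$\\
DZOVR \cite{dzovr} & general & needed & $\mathcal{O}(dn^{-1}\epsilon^{-3})$ & $\mathcal{O}(dn^{-1}\epsilon^{-3})$\\
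\cite{yi} & global PL & needed & $\mathcal{O}(dn^{-1}\epsilon^{-2})$ & $\mathcal{O}(dn^{-1}\epsilon^{-2})$\\
\textbf{DEZO} & coercive, \L{}ojasiewicz & not needed & $\mathcal{O}(\bar V\epsilon^{-2})$ & $o(\epsilon^{-1})$\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We introduce a method called DEZO. For smooth samples and a coercive \L{}ojasiewicz objective, all nodes converge almost surely to one stationary point $x^*$. The squared gradient norm of the output is asymptotically at most $V(x^*)/Q$ in truncated mean (Theorem \ref{upper}). No uniform variance bound or dissimilarity bound is assumed.
\item We show that the constant is sharp (Theorem \ref{lower}). With Gaussian noise of prescribed covariances, every zeroth-order algorithm pays arbitrarily close to $V/Q$ on almost every member of a family of small tilts of a given objective. The price of having no gradients is thus $\sum_i\Phi(\Sigma_i)/\sum_i\tr\Sigma_i$, which ranges from $2$ to $d+1$.
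\end{itemize}
Table \ref{table} compares the resulting complexity with earlier work.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. A function is $L$-smooth if its gradient is $L$-Lipschitz. For local vectors $x_1^k,\dots,x_n^k$, the symbol $x^k\in\R^{nd}$ denotes their concatenation and $\bar x^k$ their mean. The mixing matrix $W=(w_{ij})$ has $w_{ij}=0$ when distinct nodes $i,j$ are not adjacent, and it acts on $\R^{nd}$ as $W\otimes I_d$. The covariance matrix of $\nabla F_i(x;\xi)$ is $\Sigma_i(x)$.

\subsection{Outline}
Section \ref{main} describes the method and states both bounds. Section \ref{examples} gives examples, and Section \ref{conclusion} lists open questions. The proofs are in the appendices.

\section{Main Results}\label{main}
\subsection{Preliminaries}
\noindent\textbf{Zeroth-order estimators.}
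For a unit vector $u$ and $t>0$, put
\[
\hat\partial_uF_i(x;\xi)=\frac{F_i(x+tu;\xi)-F_i(x;\xi)}{t},\qquad
\hat\nabla F_i(x;\xi)=\sum_{j=1}^d\hat\partial_{\mathbf e_j}F_i(x;\xi)\,\mathbf e_j .
\]
The second estimator gives all directions the same effort, which is wasteful when some are noisier than others. Take instead an orthonormal basis $u_1,\dots,u_d$ and positive integers $s_1,\dots,s_d$, and use
\begin{equation}\label{design}
y=\sum_{j=1}^d\Big(\frac1{s_j}\sum_{r=1}^{s_j}\hat\partial_{u_j}F_i(x;\xi_r)\Big)u_j .
\end{equation}
Each sample needs one base value, so this costs $\max_js_j+\sum_js_j$ queries. As $t\to0$ its mean squared error tends to $\sum_ju_j^\top\Sigma_i(x)u_j/s_j$. Unlike the error of a random-direction estimator, this does not involve $\|\nabla f_i(x)\|$.

\noindent\textbf{The cost of a gradient.}
Choosing the $s_j$ is a variant of classical $A$-optimal design \cite{puk}. For $\Sigma\succeq0$ with eigenvalues $\mu_1,\dots,\mu_d$, the least product of cost and error is (Lemma \ref{phi})
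\begin{equation}\label{Phi}
\Phi(\Sigma):=\max_{\omega_j\ge0,\ \sum_j\omega_j=1}\Big(\sum_{j=1}^d\sqrt{(1+\omega_j)\mu_j}\Big)^2 .
\end{equation}
This function is continuous and satisfies
\begin{equation}\label{bounds}
(\tr\Sigma^{1/2})^2\le\Phi(\Sigma)\le2(\tr\Sigma^{1/2})^2,\qquad 2\tr\Sigma\le\Phi(\Sigma)\le(d+1)\tr\Sigma .
\end{equation}
If $x$ and the covariances were given, $Q$ queries per node would estimate $\nabla f(x)$ with mean squared error about $V(x)/Q$, where
\begin{equation}\label{V}
V(x):=\frac1{n^2}\sum_{i=1}^n\Phi(\Sigma_i(x)).
\end{equation}
We will show that finding a stationary point costs no more, to first order, than this one estimation.

\noindent\textbf{Asymptotic risk.}
Suppose an algorithm returns $\hat x_Q$ after at most $Q$ queries per node. Following the usual practice in asymptotic statistics \cite{vdv}, we truncate the loss and define
\[
\mathcal R:=\sup_{B>0}\ \limsup_{Q\to\infty}\ \E\min\{Q\|\nabla f(\hat x_Q)\|^2,B\}.
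\]

\subsection{Algorithm}
Fix any $\alpha\in(0,1]$ and set
\[
\lambda_k=\log(k+2),\quad \alpha_k=\frac{\alpha}{\lambda_k^{4}},\quad t_k=\frac1{k^{4}},\quad b_k=\lceil(d+1)k\lambda_k\rceil,\quad N_k=\sum_{l=1}^kb_l,\quad\beta_k=\frac{b_k}{N_k}.
\]

\begin{algorithm}[h]
\caption{Decentralized Efficient Zeroth-Order method (DEZO)}\label{algo}
\KwIn{$W$; $\alpha$; $x_i^0=x_i^1=0$ and $m_i^0=g_i^0=0$ for all $i$.}
\For{$k=1,2,\dots$, at all nodes $i$ in parallel, with $t=t_k$}{
1. Draw $k$ fresh samples. Let $z_i^k$ be the mean of $\hat\nabla F_i(x_i^k;\xi)-\hat\nabla F_i(x_i^{k-1};\xi)$ over them\;
2. Let $\hat\Sigma_i^k=\sum_j\hat\mu_ju_ju_j^\top$ be the spectral decomposition of the empirical covariance of all vectors $\hat\nabla F_i(x_i^l;\xi)$, where $l\le k$ and $\xi$ was drawn in step 1 of iteration $l$\;
3. Choose integers $s_j\ge k$ minimizing $\sum_j\hat\mu_j/s_j$ subject to $\max_js_j+\sum_js_j\le b_k$\;
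4. Compute $y_i^k$ by \eqref{design} at $x_i^k$, with fresh samples\;
5. $m_i^k=(1-\beta_k)(m_i^{k-1}+z_i^k)+\beta_ky_i^k$\;
6. $g_i^k=\sum_jw_{ij}(g_j^{k-1}+m_j^k-m_j^{k-1})$ and $x_i^{k+1}=\sum_jw_{ij}(x_j^k-\alpha_kg_j^k)$.
}
\end{algorithm}

Step 6 is the tracking update of \cite{xin,dzovr}. Step 5 is recursive momentum with a batched form of the ROOT-SGD weights \cite{root}. It averages all past measurements $y_i^l$, and the corrections $z_i^l$ carry them to the current point. The iterates move slowly enough for these corrections to take a vanishing share of the budget.

The first $K$ iterations use $2K$ communication rounds and at most
\[
Q_K:=N_K+(d+1)K(K+1)\sim N_K\sim\tfrac12(d+1)K^2\log K
\]
queries per node. Let $\ell_K=\lceil K/\sqrt{\lambda_K}\rceil$ and $I_K=\{K-\ell_K+1,\dots,K\}$, and define the stationarity gap
\[
\Gamma_K:=\frac1{\ell_K}\sum_{k\in I_K}\max_i\|\nabla f(x_i^k)\|^2 .
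\]
Given a budget $Q$, take the largest $K$ with $Q_K\le Q$. Node $i$ returns $x_i^{\hat k}$, where $\hat k$ is uniform on $I_K$ and independent of the samples.

\subsection{Convergence Analysis}
\begin{assumption}\label{a1}
The matrix $W$ is doubly stochastic and $\rho:=\|W-\frac1n1_n1_n^\top\|<1$.
\end{assumption}
\begin{assumption}\label{a2}
Almost surely $F_i(\cdot;\xi)$ is $L_i(\xi)$-smooth, where $\E L_i(\xi)^2\le L^2$. Moreover $\E|F_i(0;\xi)|<\infty$ and $\E\|\nabla F_i(0;\xi)\|^2<\infty$.
\end{assumption}
\begin{assumption}\label{a3}
The objective is coercive: $f(x)\to\infty$ as $\|x\|\to\infty$. For each stationary point $x'$ there are $\theta\in(0,1)$ and $C>0$ such that, for all $x$ near $x'$,
\begin{equation}\label{loj}
|f(x)-f(x')|^\theta\le C\|\nabla f(x)\| .
\end{equation}
\end{assumption}

\begin{remark}
Assumptions \ref{a1} and \ref{a2} follow from those of \cite{dzovr}. Assumption \ref{a3} is additional and concerns only the average $f$. Inequality \eqref{loj} holds for PL functions, for real analytic functions \cite{loj}, and for $C^1$ semialgebraic functions \cite{kurdyka}.

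It also holds for $f+\langle a,\cdot\rangle$ for every $L$-smooth $f$ and almost every $a$. Indeed, by Rademacher's theorem and the area formula, $\nabla f$ maps the points where it has no invertible derivative to a null set. If $-a$ avoids this set, then $\|\nabla f(x)+a\|\ge c\|x-x'\|$ near each stationary point $x'$ of the tilted function. This gives \eqref{loj} with $\theta=1/2$.
\end{remark}

\begin{theorem}\label{upper}
Under Assumptions \ref{a1}--\ref{a3}, almost surely all the sequences $x_i^k$ of Algorithm \ref{algo} converge to one stationary point $x^*$ of $f$, which may be random. For every $B>0$,
\begin{equation}\label{mainbound}
\limsup_{K\to\infty}\ \E\min\{Q_K\Gamma_K,B\}\le\E\min\{V(x^*),B\}.
\end{equation}
In particular, the output of each node has $\mathcal R\le\E V(x^*)$.
\end{theorem}

\begin{corollary}\label{complexity}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $\delta\in(0,1)$. There is a problem-dependent $c$ such that, for all sufficiently small $\epsilon$, all outputs are $\epsilon$-stationary with probability at least $1-\delta$ after $\lceil c\epsilon^{-2}\rceil$ queries per node and $o(\epsilon^{-1})$ rounds. If $V\le\bar V$ at all stationary points and $\bar V>0$, then $c=2\bar V/\delta$ works.
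\end{corollary}

\begin{remark}
If $\tr\Sigma_i\le\sigma^2$ at the stationary points, one may take $\bar V=(d+1)\sigma^2/n$. This gives $\mathcal{O}(d\sigma^2n^{-1}\epsilon^{-2})$ queries per node at fixed confidence. If $f$ also satisfies the PL inequality $\|\nabla f\|^2\ge2\mu(f-\min f)$, a case raised in \cite{dzovr}, the function gap is asymptotically at most $\bar V/(2\mu Q)$ in truncated mean. The ratio $L/\mu$ does not appear.
\end{remark}

Global smoothness excludes polynomials of degree above two, but it is needed only to keep the iterates bounded.

\begin{corollary}\label{local}
Let Assumptions \ref{a1} and \ref{a3} hold, and let Assumption \ref{a2} hold on each ball, with smoothness constants that depend on the ball. Let $\mathcal A$ be the event that the iterates are bounded. Then the convergence statement of Theorem \ref{upper} holds almost surely on $\mathcal A$, and \eqref{mainbound} holds with both expectations restricted to $\mathcal A$. Moreover $\PP(\mathcal A)\to1$ as $\alpha\to0$.
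\end{corollary}

We turn to the lower bound. Fix matrices $\Sigma_i\succeq0$, and fix $L$-smooth functions $f_i$ whose average satisfies $\|\nabla f(x)\|\ge c>0$ for $\|x\|>R$. Let $\varphi:\R^d\to\R^d$ be $C^\infty$ and compactly supported, with $\varphi(x)=x$ for $\|x\|\le R+1$. For $\eta=(\eta_1,\dots,\eta_n)\in\R^{nd}$, define the problem $\mathcal P_\eta$ by
\begin{equation}\label{family}
F_i(x;\xi)=f_i(x)+\langle\Sigma_i^{1/2}(\eta_i+\zeta),\varphi(x)\rangle+\varsigma\zeta_0,\qquad \xi=(\zeta,\zeta_0)\sim\mathcal N(0,I_{d+1}).
\end{equation}
Its objective is $f_\eta=f+\langle a(\eta),\varphi\rangle$, where $a(\eta)=\frac1n\sum_i\Sigma_i^{1/2}\eta_i$. Let $\mathcal H$ be an open ball around $0$ so small that $\|\nabla f_\eta(x)\|\ge c/2$ whenever $\eta\in\mathcal H$ and $\|x\|>R$.

For $\eta\in\mathcal H$, the covariances at every stationary point of $\mathcal P_\eta$ are the prescribed $\Sigma_i$. If $f$ is analytic and coercive, then $\mathcal P_\eta$ satisfies Assumptions \ref{a2} and \ref{a3}, and DEZO has $\mathcal R\le V:=n^{-2}\sum_i\Phi(\Sigma_i)$.

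\begin{theorem}\label{lower}
For every $\delta>0$ there is $\varsigma$ such that every zeroth-order algorithm has
\[
\mathcal R\ge\frac{V}{1+\delta}\quad\text{on $\mathcal P_\eta$, for Lebesgue almost every }\eta\in\mathcal H .
\]
The algorithm may be centralized, randomized and adaptive. It may depend on $Q$, reuse samples at will, and know the entire model except $\eta$.
\end{theorem}

\begin{remark}
For a stochastic gradient oracle both theorems hold with $\tr$ in place of $\Phi$. For the upper bound, use sample gradients in step 1 and let $y_i^k$ be the mean of $b_k$ sample gradients. Continuity of $\Sigma_i$ then replaces Lemma \ref{alloc}. For the lower bound, use $J_i\preceq QI$ in Appendix \ref{appC}. This justifies the price stated in the introduction. It refines the familiar worst-case factor of order $d$ from convex problems \cite{duchi}.
\end{remark}

\begin{remark}
Theorem \ref{upper} does not improve the worst-case rate over a class of problems. The time needed to reach the asymptotic regime depends on $f$, $d$ and the network, and our bounds on the relative remainder decay at best logarithmically. Theorem \ref{lower} shows that $V$ is the best bound in terms of the covariances. It does not exclude a smaller risk for particular other noise laws.
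\end{remark}

\section{Examples}\label{examples}
\noindent\textbf{Sigmoid regression.}
Add a positive ridge term to the squared sigmoid loss tested in \cite{dzovr}, and let $\xi$ be a random point of a finite local data set. The objective is analytic and coercive, and the samples are smooth. Theorem \ref{upper} applies to every data set and every split of it among the nodes.

\noindent\textbf{Degenerate minima.}
For an integer $r\ge2$, the function $f(x)=(\|x\|^2-1)^{2r}$ has a sphere of minimizers with zero Hessian. Its exponent is $\theta=1-1/(2r)$. With linear noise of fixed covariances, Corollary \ref{local} gives the same bound $V/Q$ for every $r$, on the event that the iterates are bounded.

\noindent\textbf{Noise spectrum.}
Isotropic noise has $\Phi(\Sigma)/\tr\Sigma=d+1$, and rank-one noise has $\Phi(\Sigma)/\tr\Sigma=2$. If $\mu_j=j^{-p}$, then \eqref{bounds} shows that the ratio has order $d^{2-p}$ for $1<p<2$ and is bounded in $d$ for $p>2$.

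\section{Conclusion}\label{conclusion}
For smooth samples and a fixed coercive \L{}ojasiewicz objective, a network can find a stationary point at the leading-order cost of estimating one gradient from function values. That cost is explicit, and no smaller bound in terms of the covariances is possible. We leave open finite-time control of the remainder, objectives whose infimum is approached at infinity, and the best constant for a given non-Gaussian noise law.

\appendix
\section{Useful Lemmas}

\begin{lemma}\label{phi}
For $\Sigma\succeq0$ with eigenvalues $\mu_j$,
\begin{equation}\label{primal}
\Phi(\Sigma)=\inf_{p_1,\dots,p_d>0}\Big(\max_jp_j+\sum_jp_j\Big)\sum_j\frac{\mu_j}{p_j}.
\end{equation}
The bounds \eqref{bounds} hold, and $\tr(\Sigma J^{-1})\ge\Phi(\Sigma)/(\|J\|+\tr J)$ for every $J\succ0$.
\end{lemma}
\begin{proof}
Optimizing over the scale of $p$ shows that twice the square root of the right side of \eqref{primal} equals
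\[
\inf_p\max_\omega\sum_j\big((1+\omega_j)p_j+\mu_j/p_j\big),
\]
with $\omega$ in the simplex. The sum is convex in $p$ and affine in $\omega$, so the minimax theorem allows us to exchange the two operations. Minimizing over each $p_j$ then gives $2\sqrt{\Phi(\Sigma)}$.

The first two bounds in \eqref{bounds} follow from $0\le\omega_j\le1$. The third follows from \eqref{primal}, whose first factor is at least $2p_j$ for each $j$. The fourth is Cauchy--Schwarz in \eqref{Phi}. For the last claim, let $u_j$ be the eigenvectors of $\Sigma$ and put $p_j=u_j^\top Ju_j$. Then $u_j^\top J^{-1}u_j\ge1/p_j$ and $\max_jp_j+\sum_jp_j\le\|J\|+\tr J$.
\end{proof}

For a square-integrable vector martingale with $M_0=0$, let $\langle M\rangle_k$ be the sum of the conditional second moments of its first $k$ increments. The next bound is standard.

\begin{lemma}\label{mart}
With $A_k=3+\langle M\rangle_k$, almost surely $\sup_k\|M_k\|^2/(A_k\log^2A_k)<\infty$.
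\end{lemma}
\begin{proof}
The martingale $\sum_{l\le k}(M_l-M_{l-1})/(\sqrt{A_l}\log A_l)$ has second moment at most $\int_3^\infty ds/(s\log^2s)$, so it is almost surely bounded. The denominators are nondecreasing, and summation by parts gives the claim.
\end{proof}

In the rest of this appendix, Assumptions \ref{a1} and \ref{a2} hold and $f$ is coercive. Then $\nabla f_i=\E\nabla F_i$, each $f_i$ is $L$-smooth, and $\tr\Sigma_i(x)\le C(1+\|x\|^2)$. By induction, $x^k,y^k,z^k,m^k,g^k$ are square integrable. In Lemmas \ref{error}--\ref{stable}, the constants $C$ and the thresholds for ``large $k$'' are deterministic and do not depend on $k$ or $\alpha$. Define
\[
G_i^k=\nabla f_i(x_i^k),\qquad e^k=m^k-G^k,\qquad D_k=\|x^k-x^{k-1}\|,\qquad S_k=k^{-3}\sum_{l\le k}l^3D_l^2 .
\]
Let $\tilde y^k,\tilde z^k$ be $y^k,z^k$ with the difference quotients replaced by exact directional derivatives, keeping the same samples, bases and counts. Put
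\[
M_k=\sum_{l\le k}b_l(\tilde y^l-G^l),\qquad M_k'=\sum_{l\le k}N_{l-1}(\tilde z^l-G^l+G^{l-1}),\qquad v^k=\frac{M_k}{N_k},\qquad w^k=e^k-v^k .
\]
Let $\mathcal F_k$ be generated by all samples drawn before step 4 of iteration $k$. The $k$th increment of $M$ is centered given $\mathcal F_k$, and that of $M'$ is centered given the earlier iterations. Hence both are martingales.

\begin{lemma}\label{error}
There is a random variable $\Xi$ with $\E\Xi^2\le C$ such that $\|w^k\|\le(\|M_k'\|+\Xi)/N_k$ for all $k$. Moreover
\[
\frac{\langle M\rangle_k}{N_k^2}\le\frac C{k^4}\sum_{l\le k}l(1+\|x^l\|^2),\qquad \frac{\langle M'\rangle_k}{N_k^2}\le\frac{CS_k}{k}.
\]
\end{lemma}
\begin{proof}
Step 5 gives
\[
N_ke^k=N_{k-1}e^{k-1}+b_k(y^k-G^k)+N_{k-1}(z^k-G^k+G^{k-1}),\qquad N_0=0.
\]
So we may take $\Xi=\sum_l(b_l\|y^l-\tilde y^l\|+N_{l-1}\|z^l-\tilde z^l\|)$. A difference quotient has error at most $L_i(\xi)t_l/2$. Hence the $L^2$ norm of $\Xi$ is at most $C\sum_lN_lt_l<\infty$.

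Since $s_j\ge l$ at iteration $l$, the conditional second moment of $\tilde y^l-G^l$ is at most $C(1+\|x^l\|^2)/l$. That of $\tilde z^l-G^l+G^{l-1}$ is at most $L^2D_l^2/l$. Now use $b_l\le Cl\lambda_k$ and $N_l\le Cl^2\lambda_k$ for $l\le k$, together with $N_k\ge k^2\lambda_k/C$.
\end{proof}

Let $\Pi=I-\frac1n1_n1_n^\top$, $\bar\rho=(3+\rho)/4$ and $h^k=\Pi(g^{k-1}-m^{k-1}+G^k)$. Define
\begin{align*}
Y_k&=\|\Pi x^k\|+\frac{2\alpha_k}{1-\rho}\|h^k\|,& U_k&=\frac{19}{1-\bar\rho}Y_k^2+S_k,\\
\Psi_k&=f(\bar x^k)+U_k,& \gamma_k^2&=\|\nabla f(\bar x^k)\|^2+\lambda_kL^2Y_k^2 .
\end{align*}
Since $\|x_i^k-\bar x^k\|\le Y_k$, Young's inequality gives
\begin{equation}\label{nodes}
\max_i\|\nabla f(x_i^k)\|^2\le(1+\lambda_k^{-1})\gamma_k^2 .
\end{equation}
In the next lemma $\gamma_k^2$ and $\|\bar v^k\|^2$ have asymptotically equal coefficients. This is the source of the sharp constant.

\begin{lemma}\label{lyap}
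For large $k$,
\begin{gather}
U_{k+1}+D_{k+1}^2+2Y_k^2\le\Big(1-\frac5{2k}\Big)U_k+C\alpha_k^2(\|e^k\|^2+\|\bar m^k\|^2),\label{U}\\
\Psi_{k+1}+\frac{\alpha_k}2\gamma_k^2+D_{k+1}^2+Y_k^2+\frac5{2k}U_k\le\Psi_k+r_k,\label{Psi}
\end{gather}
where $r_k=\frac{\alpha_k}2(1+\lambda_k^{-1})\|\bar v^k\|^2+C\alpha_k^2\|v^k\|^2+C\alpha_k\lambda_k\|w^k\|^2$.
\end{lemma}
\begin{proof}
Step 6 gives $\bar g^k=\bar m^k$, $\Pi g^k=W\Pi(h^k+e^k)$ and $h^{k+1}=\Pi g^k-\Pi e^k+\Pi(G^{k+1}-G^k)$. Since $\|W\Pi\|=\rho$,
\begin{align*}
\|h^{k+1}\|&\le\rho\|h^k\|+2\|e^k\|+LD_{k+1},\\
\|\Pi x^{k+1}\|&\le\rho\|\Pi x^k\|+\alpha_k(\|h^k\|+\|e^k\|),\\
D_{k+1}&\le2Y_k+\alpha_k(\sqrt n\|\bar m^k\|+\|e^k\|).
\end{align*}
As $\alpha_k$ decreases, the first two lines imply $Y_{k+1}\le\frac{1+\rho}2Y_k+C\alpha_k(\|e^k\|+D_{k+1})$. Insert the third line and write $p_k=\alpha_k^2(\|e^k\|^2+\|\bar m^k\|^2)$. For large $k$ we get $Y_{k+1}\le\bar\rho Y_k+C\sqrt{p_k}$, and therefore
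\[
Y_{k+1}^2\le\bar\rho Y_k^2+Cp_k,\qquad D_{k+1}^2\le8Y_k^2+Cp_k.
\]
Also $S_{k+1}=(\frac k{k+1})^3S_k+D_{k+1}^2\le(1-\frac5{2k})S_k+D_{k+1}^2$ for large $k$. So the left side of \eqref{U} is at most
\[
\Big(\frac{19}{1-\bar\rho}-1\Big)Y_k^2+\Big(1-\frac5{2k}\Big)S_k+Cp_k,
\]
which proves \eqref{U}.

Next, $\bar x^{k+1}=\bar x^k-\alpha_k\bar m^k$. Once $\alpha_kL\le1/2$, smoothness gives
\[
f(\bar x^{k+1})\le f(\bar x^k)-\frac{\alpha_k}2\|\nabla f(\bar x^k)\|^2-\frac{\alpha_k}4\|\bar m^k\|^2+\frac{\alpha_k}2\|\bar m^k-\nabla f(\bar x^k)\|^2 .
\]
We have $\bar m^k=\bar v^k+\bar w^k+\bar G^k$ and $\|\bar G^k-\nabla f(\bar x^k)\|\le LY_k$. Hence
\[
\|\bar m^k-\nabla f(\bar x^k)\|^2\le(1+\lambda_k^{-1})\|\bar v^k\|^2+C\lambda_k(\|w^k\|^2+Y_k^2).
\]
Add \eqref{U} to the descent inequality. Because $\alpha_k\lambda_k\to0$, the term $\frac{\alpha_k}4\|\bar m^k\|^2$ absorbs $C\alpha_k^2\|\bar m^k\|^2$. One copy of $Y_k^2$ absorbs all multiples of $\alpha_k\lambda_kY_k^2$, including the one in $\frac{\alpha_k}2\gamma_k^2$. This gives \eqref{Psi}.
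\end{proof}

\begin{lemma}\label{stable}
Almost surely $U_k\to0$, the values $f(\bar x^k)$ converge to a finite limit $f_\infty$, and $x^k$ is bounded. Moreover $\E\sup_k(\Psi_k-f(0))_+\le C\alpha$.
\end{lemma}
\begin{proof}
Put $T_k=\sum_{l\le k}\E D_l^2$. Then $\E\|x^k\|^2\le kT_k$, and exchanging sums gives $\sum_{k\le K}\E S_k/k\le CT_K$. By Lemma \ref{error},
\[
\E\|v^k\|^2\le C(1+T_k)/k,\qquad \E\|w^k\|^2\le C(\E S_k/k+k^{-4}).
\]
For a sufficiently large fixed $k_1$ and all $K\ge k_1$, it follows that
\[
\sum_{k=k_1}^K\E r_k\le C\alpha(1+T_K)\Big(\sum_{k\ge k_1}\frac1{k\lambda_k^4}+\frac1{\lambda_{k_1}^3}\Big)\le\frac\alpha2(1+T_K).
\]
For $k\le k_1$, induction gives $\E(\|m^k\|^2+\|g^k\|^2+\|h^k\|^2)\le C$ and $\E\|x^k\|^2\le C\alpha^2$. Thus $T_{k_1}\le C$ and $\E\max_{k\le k_1}|\Psi_k-f(0)|\le C\alpha$.

Sum \eqref{Psi} from $k_1$ to $K$ and use $\Psi_{K+1}\ge\min f$. This gives $T_{K+1}\le C+T_K/2$. Hence $\sup_KT_K\le C$ and $\E\sum_{k\ge k_1}r_k\le C\alpha$, which with \eqref{Psi} proves the last claim.

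Since $\sum r_k<\infty$ almost surely, \eqref{Psi} also shows that $\Psi_k$ converges and that $\sum(D_k^2+Y_k^2)<\infty$. Thus $Y_k\to0$, and $S_k\to0$ by Kronecker's lemma. So $f(\bar x^k)$ converges, and coercivity bounds the iterates.
\end{proof}

From now on, $\mathcal A$ is any event on which \eqref{loj} holds at all stationary limit points of $\bar x^k$. Under Assumption \ref{a3} it can be the whole sample space. Constants and thresholds may now depend on $\alpha$ and on the sample path.

\begin{lemma}\label{path}
Almost surely on $\mathcal A$, there are $\theta\in[\frac12,1)$ and a stationary point $x^*$ such that, for large $k$,
\begin{gather}
|f(\bar x^k)-f_\infty|^\theta\le C\gamma_k,\label{unif}\\
\Psi_{k+1}+\frac{\alpha_k}2\gamma_k^2+\frac2kU_k\le\Psi_k+\frac{\alpha_k}2(1+\lambda_k^{-1})\|\bar v^k\|^2+\frac C{k^2\lambda_k^6},\label{sharp}\\
\sum_{l\ge k}\alpha_l\gamma_l^2\le\frac C{k\lambda_k^2},\qquad U_k\le\frac C{k\lambda_k^6},\qquad\max_i\|x_i^k-x^*\|\le\frac C{\lambda_k^2}.\label{rates}
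\end{gather}
\end{lemma}
\begin{proof}
The limit points of $\bar x^k$ form a compact set on which $f=f_\infty$. Inequality \eqref{loj} holds near each of them, trivially so near a non-stationary one. Take a finite subcover and an exponent in $[\frac12,1)$ at least as large as all those that occur, as in \cite{bolte}. This gives \eqref{unif}.

Since the iterates are bounded, $\langle M\rangle_k$ and $\langle M'\rangle_k$ grow at most polynomially. Lemmas \ref{mart} and \ref{error} give
\begin{equation}\label{vw}
\|v^k\|^2\le C\lambda_k^2/k^2,\qquad\|w^k\|^2\le C\lambda_k^2(S_k/k+k^{-4}).
\end{equation}
Insert these bounds into the last two terms of $r_k$. The resulting term $CS_k/(k\lambda_k)$ is eventually at most $U_k/(2k)$, which proves \eqref{sharp}. In the same way, \eqref{U} and $\|\bar m^k\|\le2\gamma_k+\|e^k\|$ give
\begin{equation}\label{Upath}
U_{k+1}\le\Big(1-\frac2k\Big)U_k+C\alpha_k^2\gamma_k^2+\frac C{k^2\lambda_k^6}.
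\end{equation}
We will twice unroll a recursion of nonnegative numbers. For fixed $p>0$,
\begin{equation}\label{chung}
a_{k+1}\le(1-p/k)a_k+c_k\ \text{ for large }k\quad\Longrightarrow\quad a_k\le Ck^{-p}\Big(1+\sum_{l<k}l^pc_l\Big).
\end{equation}

Let $\psi_k=(\Psi_k-f_\infty)_+$. We claim that, for large $k$,
\[
\psi_k\ge\frac1{k\lambda_k^2}\quad\Longrightarrow\quad\frac{\alpha_k}2\gamma_k^2+\frac2kU_k\ge\frac3{2k}\psi_k .
\]
This is clear if $U_k\ge\frac34\psi_k$. Otherwise $f(\bar x^k)-f_\infty\ge\psi_k/4$, and \eqref{unif} gives
\[
\alpha_k\gamma_k^2\ge C^{-1}\alpha_k(k\lambda_k^2)^{1-2\theta}\psi_k\ge3\psi_k/k,
\]
because $0\le2\theta-1<1$.

By \eqref{vw}, the last two terms of \eqref{sharp} total at most $C/(k^2\lambda_k^2)$. Whether or not $\psi_k\ge1/(k\lambda_k^2)$, we therefore have
\[
\psi_{k+1}\le\Big(1-\frac3{2k}\Big)\psi_k+\frac C{k^2\lambda_k^2}.
\]
By \eqref{chung}, $\psi_k\le C/(k\lambda_k^2)$. Summing \eqref{sharp} from $k$ to infinity proves the first bound in \eqref{rates}.

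Applying that bound on dyadic blocks gives $\sum_{l<k}l^2\alpha_l^2\gamma_l^2\le Ck/\lambda_k^6$. The second bound now follows from \eqref{Upath} and \eqref{chung}. Finally, Cauchy--Schwarz gives
\[
\sum_{k<l\le2k}D_l\le\sqrt{8kS_{2k}}\le C\lambda_k^{-3}.
\]
Summing over dyadic blocks yields $\sum_{l>k}D_l\le C\lambda_k^{-2}$, so every $x_i^k$ converges at the stated rate. The limits agree because $Y_k\to0$. The common limit is stationary because $\sum\alpha_k\gamma_k^2<\infty=\sum\alpha_k$.
\end{proof}

\begin{lemma}\label{alloc}
Let $\nu_k=\E[\|\bar M_k-\bar M_{k-1}\|^2\mid\mathcal F_k]$, where $\bar M_k=N_k\bar v^k$. Almost surely on $\mathcal A$, $\limsup_k\nu_k/b_k\le V(x^*)$.
\end{lemma}
\begin{proof}
The nodes sample independently. It therefore suffices to fix $i$ and show that
\begin{equation}\label{goal}
\limsup_k\ b_k\sum_j\frac{u_j^\top\Sigma_i(x_i^k)u_j}{s_j}\le\Phi(\Sigma_i(x^*)),
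\end{equation}
where $u_j,s_j$ are its choices at iteration $k$. Some care is needed because $x^*$ is random and $\Sigma_i(x^*)$ may be singular.

Let $\Sigma^{(k)}(x)$ be the empirical covariance of $\nabla F_i(x;\xi)$ over the $k(k+1)/2$ samples drawn so far in step 1. These samples are i.i.d. By the strong law, the empirical mean of $L_i(\xi)^2$ is bounded and $\Sigma^{(k)}(x)\to\Sigma_i(x)$ at all rational $x$. For a unit vector $u$, both $\sqrt{u^\top\Sigma^{(k)}(x)u}$ and $\sqrt{u^\top\Sigma_i(x)u}$ are $C$-Lipschitz in $x$. So the convergence holds at every $x$.

Almost surely, every drawn function $\nabla F_i(\cdot;\xi)$ lies in the support of its law on the separable space $C(\R^d,\R^d)$. For each $x$, the set of functions $H$ with $H(x)-\nabla f_i(x)\in\operatorname{range}\Sigma_i(x)$ is closed and has probability one, so it contains this support. Hence $\Sigma^{(k)}(x^*)$ vanishes on the kernel of $\Sigma_i(x^*)$, and
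\[
\Sigma_i(x^*)\preceq(1+o(1))\Sigma^{(k)}(x^*).
\]

By \eqref{rates}, $\|\hat\nabla F_i(x_i^l;\xi)-\nabla F_i(x^*;\xi)\|\le CL_i(\xi)\lambda_l^{-2}$. Splitting the samples at $l=\sqrt k$ shows that the root mean square of these differences is at most $C\lambda_k^{-2}$. Thus $\|\hat\Sigma_i^k-\Sigma^{(k)}(x^*)\|\le C\lambda_k^{-2}$. Likewise $\|\Sigma_i(x_i^k)-\Sigma_i(x^*)\|\le C\lambda_k^{-2}$. It follows that $\hat\Sigma_i^k\to\Sigma_i(x^*)$ and
\[
\Sigma_i(x_i^k)\preceq(1+o(1))\hat\Sigma_i^k+C\lambda_k^{-2}I .
\]
Since $b_k/s_j\le C\lambda_k$, the expression in \eqref{goal} is at most $(1+o(1))b_k\sum_j\hat\mu_j/s_j+C/\lambda_k$.

Now fix positive $p_j$ with $\max_jp_j+\sum_jp_j=1$. The counts $\lfloor b_kp_j\rfloor$ are eventually feasible in step 3. The ordered eigenvalues $\hat\mu_j$ converge to the ordered eigenvalues $\mu_j$ of $\Sigma_i(x^*)$. So the upper limit in \eqref{goal} is at most $\sum_j\mu_j/p_j$. Take the infimum over $p$ and use \eqref{primal}.
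\end{proof}

\section{Proof of Theorem \ref{upper}}
Convergence is part of Lemma \ref{path}. We prove \eqref{mainbound} with both expectations restricted to an event $\mathcal A$ as above.

\noindent\textbf{The gap is bounded by the measurement error.}
Put $\ell_K'=\lceil K/\lambda_K\rceil=o(\ell_K)$. Let $I_K'$ be $I_K$ extended by $\ell_K'$ indices on each side, and define
\[
Z_K=\frac{N_K}{\ell_K}\sum_{k\in I_K'}\|\bar v^k\|^2 .
\]
Fix a path on which Lemma \ref{path} holds. By \eqref{rates}, $\sum_{k\in I_K'}\gamma_k^2\le C\lambda_K^2/K$. So the left and right extensions contain indices $k_-$ and $k_+$ with $\gamma_{k_\pm}^2\le C\lambda_K^3/K^2$. Since $\theta<1$, inequality \eqref{unif} gives, for large $K$,
\[
|f(\bar x^{k_\pm})-f_\infty|\le\big(C\lambda_K^{3/2}/K\big)^{1/\theta}\le\frac1{K\lambda_K^6}.
\]
With the bound on $U_{k_-}$ in \eqref{rates}, this yields $\Psi_{k_-}-\Psi_{k_+}\le C/(K\lambda_K^6)$. Summing \eqref{sharp} over $k_-\le k<k_+$ gives
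\[
\sum_{k\in I_K}\alpha_k\gamma_k^2\le\sum_{k\in I_K'}\alpha_k(1+\lambda_k^{-1})\|\bar v^k\|^2+\frac C{K\lambda_K^6}.
\]
Multiply by $N_K/(\alpha_K\ell_K)$, which is at most $CK\lambda_K^{11/2}$. We have $\alpha_k/\alpha_K\to1$ uniformly on $I_K'$, and $Q_K\sim N_K$. Using \eqref{nodes}, we obtain
\begin{equation}\label{compare}
Q_K\Gamma_K\le(1+o(1))Z_K+C\lambda_K^{-1/2}\qquad\text{almost surely on }\mathcal A .
\end{equation}

\noindent\textbf{The size of the measurement error.}
Choose events $\mathcal A_l\in\mathcal F_l$ with $\PP(\mathcal A\triangle\mathcal A_l)\to0$. This is possible for the events used here, which are determined by the samples. Fix $\delta>0$ and $l$, and put $V_l=V(\bar x^l)+\delta$, which is $\mathcal F_l$-measurable. Define
\[
\tilde M_k=\sum_{j=l}^k(\bar M_j-\bar M_{j-1})\,\mathbf 1\{\nu_j\le b_jV_l\},\qquad
\tilde Z_K=\frac{N_K}{\ell_K}\sum_{k\in I_K'}\frac{\|\tilde M_k\|^2}{N_k^2}.
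\]
The indicators are predictable, so $\E[\|\tilde M_k\|^2\mid\mathcal F_l]\le N_kV_l$. Moreover $|I_K'|\sim\ell_K$, and $N_k/N_K\to1$ uniformly on $I_K'$. Hence $\E[\tilde Z_K\mid\mathcal F_l]\le(1+o(1))V_l$ with a deterministic $o(1)$.

On $\mathcal A\cap\{V(x^*)<V_l\}$, Lemma \ref{alloc} shows that $\bar M_k-\tilde M_k$ is eventually constant. There $\sqrt{Z_K}\le\sqrt{\tilde Z_K}+o(1)$, and \eqref{compare} gives
\[
\min\{Q_K\Gamma_K,B\}\le\min\{\tilde Z_K,B\}+o(1).
\]
Bounded convergence and the conditional Jensen inequality now yield
\begin{align*}
\limsup_K\E[\min\{Q_K\Gamma_K,B\}\mathbf 1_{\mathcal A}]\le{}&\E[\min\{V_l,B\}\mathbf 1_{\mathcal A_l}]+B\,\PP(\mathcal A\setminus\mathcal A_l)\\
&+B\,\PP(\mathcal A\cap\{V(x^*)\ge V_l\}).
\end{align*}
Since $V$ is continuous, $V_l\to V(x^*)+\delta$ on $\mathcal A$. Letting $l\to\infty$ and then $\delta\to0$ proves \eqref{mainbound}.

Finally, $Q_{K+1}/Q_K\to1$. Jensen's inequality over $\hat k$ therefore gives, under Assumption \ref{a3},
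\begin{equation}\label{output}
\limsup_Q\E\min\Big\{Q\max_i\|\nabla f(x_i^{\hat k})\|^2,B\Big\}\le\E\min\{V(x^*),B\},
\end{equation}
and so $\mathcal R\le\E V(x^*)$. \qed

\begin{proof}[Proof of Corollary \ref{complexity}]
Choose $c$ with $\E\min\{V(x^*)/c,1\}\le\delta/2$. Such a $c$ exists because $V(x^*)$ is finite, and $c=2\bar V/\delta$ works in the stated case. Apply Markov's inequality to \eqref{output} with $B=c$ and $Q=\lceil c\epsilon^{-2}\rceil$. The number of rounds is $\mathcal{O}(\sqrt{Q/\log Q})=o(\epsilon^{-1})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{local}]
Put $\kappa=f(0)+2-\min f$. For $R>1$, let $\chi:\R^d\to[0,1]$ be $C^\infty$, compactly supported, and equal to $1$ for $\|x\|\le R+1$. Define
\[
F_i^R(x;\xi)=F_i(0;\xi)+\chi(x)\big(F_i(x;\xi)-F_i(0;\xi)\big)+\kappa(\|x\|-R)_+^2 .
\]
This problem satisfies Assumption \ref{a2}, and its objective $f^R$ is coercive. It agrees with the original problem for $\|x\|\le R$.

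Run both problems on the same samples. As $t_k\le1$, the runs agree until an iterate leaves the ball of radius $R-1$. Let $\mathcal A^R$ be the event that this never happens. The preceding proof applies to the modified problem on $\mathcal A^R$. The events $\mathcal A^R$ increase to $\mathcal A$, which proves the first claim.

For the second, fix $R$ so that $\{f\le f(0)+1\}$ lies in the ball of radius $R-1-\sqrt\kappa$. By the choice of $\kappa$, this set equals $\{f^R\le f(0)+1\}$. If $\sup_k\Psi_k\le f(0)+1$ in the modified run, then $\bar x^k$ stays in this set and $Y_k^2\le U_k\le\kappa$. So $\mathcal A^R$ occurs. By Lemma \ref{stable} and Markov's inequality, $\PP(\mathcal A^R)\ge1-C\alpha$.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{appC}
We reduce optimization to estimating $a(\eta)$ and bound the information in $Q$ function values. The passage to almost every $\eta$ follows Le Cam's idea that superefficiency is confined to a null set (see \cite{vdv}). We may assume $V>0$ and $\delta<1$. Choose $\varsigma$ so that
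\[
\frac{\varsigma^2}{\varsigma^2+\|\Sigma_i^{1/2}\varphi(x)\|^2}\ge1-\delta\qquad\text{for all $i$ and $x$}.
\]

\noindent\textbf{A Bayesian bound.}
Give $\eta$ the prior $\pi=\mathcal N(\eta^0,\tau^2I)$ and condition on the random seed of the algorithm. Label the samples in order of first use, so that at most $Q$ occur at each node. By \eqref{family}, a query at $x$ reveals exactly the inner product of $(\eta_i+\zeta,\zeta_0)$ with $(\Sigma_i^{1/2}\varphi(x),\varsigma)$.

This is a linear functional of the Gaussian vector formed by $\eta$ and all the samples, and the functional is determined by the earlier answers. By induction on the queries, the posterior given the transcript is the Gaussian law obtained by treating the realized functionals as fixed in advance.

Consider a sample of node $i$ that was queried $q\ge1$ times. Let $P$ be the orthogonal projector onto the span of its $q$ functionals in $\R^{d+1}$. This sample adds the upper left $d\times d$ block $P'$ of $P$ to the posterior precision of $\eta_i$. We have $0\preceq P'\preceq I$. The choice of $\varsigma$ gives $P_{d+1,d+1}\ge1-\delta$, so $\tr P'\le q-1+\delta$. Hence
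\[
\|P'\|+\tr P'\le(1+\delta)q .
\]
Let $J_i$ be the sum of these blocks over the samples of node $i$. Then $\|J_i\|+\tr J_i\le(1+\delta)Q$.

Under the posterior, the $\eta_i$ are independent with precisions $\tau^{-2}I+J_i$. By Lemma \ref{phi}, the posterior covariance of $\sqrt Q\,a(\eta)$ has trace
\[
\frac Q{n^2}\sum_i\tr\big(\Sigma_i(\tau^{-2}I+J_i)^{-1}\big)\ge V_Q:=\frac{QV}{(1+\delta)Q+(d+1)\tau^{-2}} .
\]
By Anderson's lemma \cite{vdv}, every estimator $\hat a$ has posterior expected loss
\[
\E\big[\min\{Q\|\hat a-a(\eta)\|^2,B\}\mid\text{transcript}\big]\ge\E\min\{\|Z\|^2,B\},
\]
where $Z$ is a centered Gaussian vector with this covariance. Scale $Z$ down so that $\E\|Z\|^2=V_Q$. Then $\E\|Z\|^4\le3V_Q^2$, and $\min\{s,B\}\ge s-s^2/(4B)$ for $s\ge0$. With $V'=V/(1+\delta)$, we conclude that
\begin{equation}\label{bayes}
\liminf_{Q\to\infty}\int\E_\eta\min\{Q\|\hat a_Q-a(\eta)\|^2,B\}\,\pi(d\eta)\ge V'-\frac{3V'^2}{4B}.
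\end{equation}

\noindent\textbf{From optimization to estimation.}
Take $\hat a_Q=-\nabla f(\hat x_Q)$, where $f$ is the known untilted objective. If $\|\hat x_Q\|\le R$, then $\|\hat a_Q-a(\eta)\|=\|\nabla f_\eta(\hat x_Q)\|$. If $\|\hat x_Q\|>R$ and $\eta\in\mathcal H$, then $\|\nabla f_\eta(\hat x_Q)\|\ge c/2$. So for $\eta\in\mathcal H$ and $Q\ge4B/c^2$,
\begin{equation}\label{reduce}
\min\{Q\|\hat a_Q-a(\eta)\|^2,B\}\le\min\{Q\|\nabla f_\eta(\hat x_Q)\|^2,B\}.
\end{equation}

Suppose the theorem fails. Then for some $\delta'>0$ the set $A=\{\eta\in\mathcal H:\mathcal R\le V'-3\delta'\}$ has positive measure. Choose $B$ with $3V'^2/(4B)\le\delta'$. Let $\eta^0$ be a Lebesgue density point of $A$, and take $\tau$ so small that $\pi(A^c)\le\delta'/B$.

By \eqref{reduce} and the reverse Fatou lemma, the integral in \eqref{bayes} has upper limit at most
\[
V'-3\delta'+B\pi(A^c)\le V'-2\delta'.
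\]
By \eqref{bayes}, its lower limit is at least $V'-\delta'$. This contradiction proves the theorem. \qed

\end{document}
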